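# Fixed-support matrix factorization with three factors is a universal polynomial inverse problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse matrix factorization with fixed supports, one observes a product of matrices whose zero patterns are known, and asks whether the nonzero entries are determined up to scaling. We study which inverse problems arise in this way. We prove that three factors give all of them: from any polynomial map $F$ with integer coefficients, one can construct three supports whose factorization problem is, after a rational change of coordinates, the inversion of $F$. The only other unknowns are directly observed, and the domain is a dense open set that projects onto the domain of $F$. The equivalence holds for every choice of nonzero entries, so it preserves almost everywhere identifiability as well as global identifiability. Two factors give all quadratic maps in the same sense. They do not give all polynomial maps, because with two factors almost everywhere identifiability over $\mathbb R$ and over $\mathbb C$ are equivalent. As applications, deciding almost everywhere identifiability over $\mathbb R$ with three factors is hard for the universal theory of the reals, and every finite group occurs as the ambiguity of generic three-factor factorizations for suitable supports.

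# Chapter 1. Introduction

The subject of this work is the range of behaviours that a sparsity pattern can produce in matrix factorization. We show that this range is that of arbitrary polynomial maps as soon as there are three factors.

## 1.1 Context and motivation

Writing a matrix as a product of sparse factors gives a fast algorithm for applying it [13]. It also amounts to finding the weights of a sparse linear neural network. When the supports $S_1,\dots,S_L$ are known, the inverse problem is:

$$\text{find } (X_1,\dots,X_L)\quad\text{such that}\quad X_1\cdots X_L=Z,\qquad \operatorname{supp}(X_l)=S_l \text{ for all } l. \tag{1.1}$$

The report [1] looks for simple conditions under which the solution is unique up to scaling. For $L=2$, it gives a sufficient condition based on completing the rank 1 contributions one at a time.

Two expectations motivate that programme. The first is that the lifting operator of (1.1), which merely adds matrices supported on rectangles, should be easier to analyze than that of a general bilinear problem. The second is that results for two factors should extend to more factors.

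## 1.2 Objective

We examine both expectations by asking which inverse problems can be written in the form (1.1).

It would not be enough to encode a hard problem in a few special matrices $Z$. Such an encoding says nothing about typical factors, and a set of measure zero can often be ignored. We therefore look for supports for which the *whole* problem (1.1) is a given inverse problem in other coordinates.

The difficulty is that a support cannot prescribe the value of an entry, nor force two entries to be equal. Every gadget introduces new free parameters, and their effect has to cancel identically.

## 1.3 Related works

### 1.3.1 Identifiability with fixed supports

The completability conditions of [1] are developed by Zheng, Riccietti and Gribonval in [21]. The same authors prove identifiability for butterfly supports of any depth, by repeated reduction to two factors [22].

Lifting gives null space conditions for general bilinear problems [3, 10] and for deep structured linear networks [14]. These works treat factorization as a special multilinear problem. We prove reductions in the opposite direction.

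### 1.3.2 Hardness results

The closest reduction is due to Le, Riccietti and Gribonval [12]. They embed rank 1 matrix completion in two-factor factorization, using extra contributions to erase the unobserved entries, and deduce that fixed-support approximation is NP-hard. We reuse this way of erasing an entry. Our Proposition 3.1 goes from selecting entries to applying any integer linear map.

In another setting, [5] studies identifiability of instances of linear causal models through the theory of the reals.

### 1.3.3 Universality and degree reduction

Universality theorems are known for point configurations [16], linkages [9], transportation polytopes [4] and nonnegative factorizations [18]. In [18], the universal object is the set of factorizations of one well-chosen matrix. Here it is the product map itself, and only the supports are chosen.

We use the reduction of polynomial maps to degree three of Bass, Connell and Wright [2].

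### 1.3.4 Quadratic maps

Two points with the same image under a quadratic map give a kernel vector of the differential at their midpoint. This observation underlies Wang's theorem on quadratic maps [20]. Gortler and Thurston [8] use a related transformation to compare global rigidity in Euclidean, pseudo-Euclidean and complex spaces. Section 3.3 builds on these ideas.

## 1.4 Contributions

The word *realize* below refers to the equivalence of Definition 2.2. All polynomial maps have integer coefficients.

1. **Three factors realize every polynomial map** (Theorem 4.1). So do logarithmically many factors with at most two nonzero entries per row and column (Corollary 4.1).
2. **Two factors realize every quadratic map** (Theorem 3.1). Every integer linear measurement of a rank 1 matrix without zero entries is also realized (Proposition 3.1).
3. **The number three is optimal.** With two factors, almost everywhere identifiability is the same over $\mathbb R$ and $\mathbb C$ (Theorem 3.2), so $t\mapsto t^3$ is not realized.
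4. **Discarding a null set does not make identifiability easy.** With three factors, deciding almost everywhere identifiability over $\mathbb R$ is $\forall\mathbb R$-hard, hence coNP-hard (Corollary 4.2). The generic solution set can also be a free orbit of any finite group (Corollary 4.3).

## 1.5 Reading guidelines

Chapter 2 defines realization. Chapter 3 treats two factors, and Chapter 4 treats three. Results marked $(\star)$ have a proof sketch in the text and a full proof in Appendix A.

# Chapter 2. Framework for comparing inverse problems

## 2.1 Supports and scaling equivalence

**Basic notations.** We write $K$ for a subfield of $\mathbb C$ and $\mathbb A^p$ for affine space. A *torus* is the subset of an affine space where no coordinate vanishes. The vectors $e_i$ and the matrices $E_{ij}$ form the canonical bases. As input to an algorithm, a polynomial is a list of monomials with coefficients in binary and exponents in unary.

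**Supports.** Let $S=(S_1,\dots,S_L)$, $L\ge2$, be binary matrices of compatible sizes. We view $S$ as a layered graph. Its first layer consists of the *rows* of the product, its last layer consists of the *columns*, and its other nodes are *hidden*. We assume that each hidden node has a neighbour in both adjacent layers. A tuple of factors with supports $S$ is an assignment of nonzero weights to the edges.

**Scaling.** Two tuples are equivalent if they are related by $X_l\mapsto D_{l-1}^{-1}X_lD_l$, with $D_l$ invertible and diagonal, and $D_0,D_L$ identity matrices.

Choose a forest that covers the hidden nodes and has exactly one non-hidden node, its root, in each tree. Rescaling the nodes outward from the roots shows that each class has a unique representative with weight 1 on the forest. The remaining weights identify the set of classes with a torus $T_S$. Another forest gives an invertible monomial change of coordinates. The *product map*

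$$\Phi_S:T_S\to\{\text{matrices}\},\qquad [X_1,\dots,X_L]\mapsto X_1\cdots X_L,$$

is polynomial of degree at most $L$.

*Remark.* With fixed supports, a permutation of hidden nodes gives a further equivalence only if it preserves $S$. None of our supports has such a symmetry. In Theorems 3.1 and 4.1, two hidden nodes of one layer never reach both the same rows and the same columns. The trees added in Corollary 4.1 introduce no symmetry either.

## 2.2 Problem formulation

An *inverse problem* is the restriction $F:U\to\mathbb A^s$ of a polynomial map to a nonempty Zariski open set $U\subseteq\mathbb A^p$, both defined over $\mathbb Q$.

**Definition 2.1 (Identifiability).** A point $u\in U(K)$ is *ambiguous* if $F(u')=F(u)$ for some $u'\ne u$ in $U(K)$. The problem is *globally identifiable* over $K$ if no point is ambiguous. For $K=\mathbb R$ or $\mathbb C$, it is *almost everywhere (a.e.) identifiable* over $K$ if the ambiguous points form a Lebesgue null set.

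We apply these terms to $S$ through $\Phi_S$. For $L=2$ and $K=\mathbb C$, global identifiability is [1, Definition 4.3].

*Remark.* A.e. identifiability of $S$ is unchanged if the competing factors may have zeros on their supports. Indeed, it forces $\Phi_S$ to have generic rank $\dim T_S$. The product is a linear function of the path monomials. Their exponent vectors satisfy flow conservation at the hidden nodes, so they span a space of dimension at most $\dim T_S$. The paths avoiding a given edge span a strictly smaller space. Products with a zero weight thus form a set of smaller dimension, which almost every instance avoids.

**Problem 1.** For a given number $L$ of factors, which inverse problems are equivalent to some $\Phi_S$?

## 2.3 Realization of an inverse problem

**Definition 2.2 (Realization).** An inverse problem $G$ with domain $V$ *realizes* an inverse problem $F$ with domain $U$ if the following conditions hold, all maps being defined over $\mathbb Q$.

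1. There is an isomorphism $(\pi,\kappa)$ from $V$ onto a Zariski open set $\Omega\subseteq U\times\mathbb A^e$, and $\pi:V(\mathbb C)\to U(\mathbb C)$ is surjective.
2. Each of the maps $G$ and $(F\circ\pi,\kappa)$ is obtained from the other by composing with a rational map that is regular at every point of that other map's image.

Thus observing $G$ is the same as observing $F(\pi)$ together with the auxiliary unknowns $\kappa$. Realization is transitive, by composition of the maps involved.

**Proposition 2.1.** *Suppose that $G$ realizes $F$.*

1. *The map $\pi$ is injective on each fibre of $G$, and sends it into a fibre of $F$.*
2. *$G$ is globally identifiable over $K$ if, and only if, $F$ is.*
3. *For $K=\mathbb R$ or $\mathbb C$, $G$ is a.e. identifiable if, and only if, $F$ is. If $F$ has finite fibres, then for almost every $v$, $\pi$ is a bijection from the fibre of $G$ through $v$ onto the fibre of $F$ through $\pi(v)$.*
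4. *The kernels of $DG(v)$ and $DF(\pi(v))$ have the same dimension.*

*Proof.* Identify $V$ with $\Omega$. The fibre of $G$ through $(u,\kappa)$ is

$$\{(u',\kappa)\in\Omega : F(u')=F(u)\}.$$

This gives assertion 1. It also shows that $(u,\kappa)$ is not ambiguous if $u$ is not.

Each slice $\Omega_u=\{\kappa:(u,\kappa)\in\Omega\}$ is a nonempty Zariski open set. A finite intersection of slices therefore contains a point of $K^e$, and almost every point if $K=\mathbb R$ or $\mathbb C$. If $u\neq u'$ have the same image, then $(u,\kappa)$ is ambiguous for all $\kappa\in\Omega_u\cap\Omega_{u'}$. This gives assertion 2.

The same argument, applied to a pair of points or to a whole finite fibre, gives assertion 3 by Fubini's theorem. Assertion 4 follows from the chain rule. ∎

# Chapter 3. Two-factor results

## 3.1 Simulating linear measurements by supports

We first show, for any $L\ge2$, that observing integer linear combinations of the entries of a product is no more general than observing a whole product.

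Let $I,J$ be finite sets, and consider

$$\mathscr L(C)=\sum_{(i,j)\in I\times J}C_{ij}\,w_{ij},\qquad w_{ij}\in\mathbb Z^s.$$

We enlarge $I$ to a set $\mathcal I$ containing three distinguished new rows $\rho_0,\rho_1,\rho_2$. We enlarge $J$ to the vertex set $\mathcal J$ of a tree. Define

$$\mathcal U=\{e_{\rho_0}-e_{\rho_1}-e_{\rho_2}\}\cup\{e_{\rho_0}-e_\rho:\rho\in\mathcal I\setminus\{\rho_0,\rho_1,\rho_2\}\},$$

and let $\mathcal V$ contain one vector $e_\gamma-e_{\gamma'}$ for each edge $\gamma\gamma'$ of the tree. A matrix is *elementary* if it has one of the forms

$$ue_\gamma^T\ \ (u\in\mathcal U),\qquad e_\rho v^T\ \ (v\in\mathcal V),\qquad E_{\rho\gamma}.$$

**Lemma 3.1 $(\star)$.** *From $\mathscr L$, one can construct in polynomial time the sets $\mathcal I,\mathcal J$, the tree, elementary matrices $G_1,\dots,G_N$, a set of distinct positions*

$$P=\{\sigma_1,\dots,\sigma_s,p_1,\dots,p_N\},\qquad I\times J\subseteq P\subseteq\mathcal I\times\mathcal J,$$

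*and labels $\ell:P\to\mathbb Z^s$, such that:*

1. *$G_k$ is supported in $\{\sigma_1,\dots,\sigma_s,p_1,\dots,p_k\}$ and has entry $\pm1$ at $p_k$;*
2. *$\sum_{p\in P}(G_k)_p\,\ell(p)=0$ for all $k$;*
3. *$\ell(\sigma_a)=e_a$ for all $a$, and $\ell(i,j)=w_{ij}$ on $I\times J$.*

*Proof sketch.* Each elementary matrix determines one new label from earlier ones. Two-term matrices copy a label, one-term matrices create the label zero, and three-term matrices add or subtract. These operations compute each $w_{ij}$ and carry it to position $(i,j)$. ∎

A support cannot impose the values $\pm1$ of the vectors in $\mathcal U$ and $\mathcal V$. But their supports form no cycle, so any nonzero values can be brought to these by rescaling rows and columns.

**Proposition 3.1.** *Let $S$ be a tuple of $L\ge2$ supports with rows $I$ and columns $J$, and let $\mathscr L$ be an integer linear map. One can construct in polynomial time a tuple $S'$ of $L$ supports such that $\Phi_{S'}$ realizes $\mathscr L\circ\Phi_S$.*

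*Proof.* To *add a rectangle* $A\times B$ means to add a path of $L-1$ new hidden nodes, joined at one end to the rows $A$ and at the other to the columns $B$. The scaling classes of its weights correspond to the rank 1 matrices with support exactly $A\times B$. That matrix is added to the product.

*Construction.* Apply Lemma 3.1, and add the following rectangles to $S$.

- For each $u\in\mathcal U$: the rows $\operatorname{supp}(u)$, with a new column $f_u$ and all columns $\gamma$ such that $ue_\gamma^T$ is one of the $G_k$.
- For each $v\in\mathcal V$: the columns $\operatorname{supp}(v)$, with a new row $g_v$ and all rows $\rho$ such that $e_\rho v^T$ is one of the $G_k$.
- For each $G_k$ of the form $E_{\rho\gamma}$: the rectangle $\{\rho\}\times\{\gamma\}$.

Each $f_u$ and each $g_v$ meets only its own rectangle.

*Coordinates on the unknowns.* Take any point of $T_{S'}$. The supports of the vectors of $\mathcal U$ cover $\mathcal I$ and pairwise meet only in $\rho_0$. So there is a unique invertible diagonal matrix $\Lambda$, with entry 1 at $\rho_0$, such that the contribution of each rectangle $u$ has column space spanned by $\Lambda u$.

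Likewise, fix a root of the tree. There is a unique invertible diagonal matrix $M$, with entry 1 at the root, such that the contribution of each rectangle $v$ has row space spanned by $Mv$.

The column $f_u$ then equals $d_u\Lambda u$, and the row $g_v$ equals $d_v(Mv)^T$. The other columns of the rectangles $u$, the other rows of the rectangles $v$, and the $1\times1$ rectangles are the matrices $c_k\Lambda G_kM$, one for each $k$. The nonzero scalars $d_u,d_v,c_k$ and the free entries of $\Lambda,M$ form a system of torus coordinates for the added rectangles.

In the copy of $S$, divide row $i$ of the first factor by $\Lambda_{ii}$ and column $j$ of the last factor by $M_{jj}$. Call the resulting class $\xi\in T_S$, and put $C=\Phi_S(\xi)$, extended by zeros. Then $(\xi,\Lambda,M,d,c)$ are coordinates on $T_{S'}$, and the product $Z$ satisfies

$$Z_{|\mathcal I\times\mathcal J}=\Lambda\Big(C+\sum_kc_kG_k\Big)M. \tag{3.1}$$

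*Coordinates on the observation.* By property 1 of Lemma 3.1, the $E_{\sigma_a}$ and the $G_k$ form a basis of the matrices supported in $P$. Write

$$C=\sum_ab_aE_{\sigma_a}+\sum_kA_k(C)G_k,$$

where the $A_k$ are rational linear forms. Applying the map $Y\mapsto\sum_pY_p\ell(p)$ and using properties 2 and 3 gives $b=\mathscr L(C)$. So (3.1) becomes

$$\Lambda^{-1}Z_{|\mathcal I\times\mathcal J}M^{-1}=\sum_a\mathscr L(C)_aE_{\sigma_a}+\sum_kc'_kG_k,\qquad c'_k=c_k+A_k(C). \tag{3.2}$$

Set $\pi=\xi$ and $\kappa=(\Lambda,M,d,c')$. This is an isomorphism onto the open set where the coordinates of $\Lambda,M,d$ are nonzero and $c'_k\ne A_k(\Phi_S(\xi))$ for all $k$. This set projects onto $T_S$.

The columns $f_u$ and rows $g_v$ of $Z$ give $\Lambda,M,d$ as signed products and quotients of nonzero entries. Equation (3.2) then gives $\mathscr L(C)$ and $c'$. Conversely, $Z$ is a polynomial function of $(\mathscr L(C),\kappa)$. ∎

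*Remark.* If $S$ has a single hidden node, then $\mathscr L\circ\Phi_S$ is the general lifted bilinear problem $xy^T\mapsto\mathscr L(xy^T)$, with integer coefficients and vectors without zero entries. So the special lifting operator of [1] is as general as this class of lifting operators.

## 3.2 Realization of quadratic maps

**Theorem 3.1.** *From a polynomial map $F:\mathbb A^p\to\mathbb A^s$ of degree at most two with integer coefficients, one can construct in polynomial time a pair of supports whose product map realizes $F$.*

*Proof.* Write $\hat t=(1,t)$, and let $B$ be the symmetric bilinear map with $B(\hat t,\hat t)=F(t)$. Take one hidden node joined to $p+1$ rows and $p+1$ columns. Its product is $C=z\,\hat u\hat v^T$, where $(z,u,v)$ ranges over a torus. The quantities

$$z,\qquad z(u-v),\qquad 2zB(\hat u,\hat v)$$

are integer linear functions of $C$.

Put $t=(u+v)/2$ and $h=(u-v)/2$. Then

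$$B(\hat u,\hat v)=F(t)-B\big((0,h),(0,h)\big).$$

So these measurements realize $F$, with $\pi=t$ and $\kappa=(z,h)$. The set $\Omega$ is defined by $z\ne0$ and $t_i\pm h_i\ne0$, and it projects onto $\mathbb A^p$. Proposition 3.1 and transitivity conclude the proof. ∎

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of polynomial systems. The class $\forall\mathbb R$ consists of their complements, and contains coNP.

**Corollary 3.1.** *From a system of integer polynomial equations, one can construct in polynomial time a pair of supports that, for every $K$, is globally identifiable over $K$ exactly when the system has no solution over $K$.*

*Proof.* By adding variables, assume that the system is quadratic. Write it as $B(\hat x,\hat x)=0$ with $B$ bilinear and integral. Consider

$$F(x,y_0,y)=\big(x,\ y-y_0x,\ B(\hat x,(y_0,y))\big).$$

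For fixed $x$, the last two components are linear in $(y_0,y)$. Their common kernel is nonzero exactly when $B(\hat x,\hat x)=0$. Apply Theorem 3.1 and Proposition 2.1. ∎

Over $\mathbb R$, deciding global identifiability is therefore $\forall\mathbb R$-complete, membership being clear from the definition. Over $\mathbb Q$, an algorithm for it would solve Hilbert's tenth problem over the rationals, for which the preprint [17] gives a negative answer.

## 3.3 What two factors cannot realize

For $L=2$, the map $\Phi=\Phi_S$ extends to a real quadratic map on $\mathbb C^n$, where $n=\dim T_S$. Hence

$$\Phi(m+h)-\Phi(m-h)=2\,D\Phi(m)h. \tag{3.3}$$

The vanishing of this expression is unaffected by rescaling $h$. Both results below come from this invariance.

**Theorem 3.2.** *A pair of supports is a.e. identifiable over $\mathbb R$ if, and only if, it is a.e. identifiable over $\mathbb C$. In particular, no pair of supports realizes $t\mapsto t^3$.*

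*Proof.* The complex ambiguous set is constructible. So it either lies in a proper algebraic subset or contains a nonempty Zariski open set. In the first case, the supports are a.e. identifiable over both fields.

Suppose that the second case holds and, for contradiction, that the supports are a.e. identifiable over $\mathbb R$. Then $D\Phi$ has generic rank $n$, since otherwise the constant rank theorem gives an open set of real ambiguous points. Define

$$W=\{(m,h)\in\mathbb R^{2n}:h\ne0,\ D\Phi(m)h=0\},$$

and let $\overline W$ be its Zariski closure in $\mathbb C^{2n}$. The set $W$ is invariant under $h\mapsto\lambda h$ for real $\lambda\neq0$, so $\overline W$ is invariant for all $\lambda\in\mathbb C^*$. Since $\mathbb C^*$ is connected, each irreducible component of $\overline W$ is invariant too.

Almost every real $x$ is ambiguous over $\mathbb C$ but not over $\mathbb R$. For such an $x$, there are real vectors $a$ and $b\ne0$ with $\Phi(a+ib)=\Phi(x)$. Conjugation gives $\Phi(a-ib)=\Phi(x)$. By (3.3), $(a,b)\in W$, and hence $(a,ib)\in\overline W$.

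Put $s_\pm(m,h)=m\pm h$. We have shown that $\Phi(s_+(\overline W))$ contains $\Phi(x)$ for almost every real $x$, so it has dimension $n$. Therefore $s_+$ is dominant on some irreducible component $Y$ of $\overline W$. As $Y$ is invariant under $h\mapsto-h$, the map $s_-$ is dominant on $Y$ as well.

The set $W\cap Y$ is Zariski dense in $Y$. So is its subset $W'$ on which $m+h$ and $m-h$ both lie in the torus. Thus $s_+(W')$ is a Zariski dense semialgebraic subset of $\mathbb R^n$, and has nonempty interior. By (3.3), all its points are ambiguous over $\mathbb R$. This is a contradiction.

Finally, $t\mapsto t^3$ is a.e. identifiable over $\mathbb R$ but not over $\mathbb C$. The last claim follows from Proposition 2.1. ∎

**Proposition 3.2.** *Let $S$ be a pair of supports such that $\Phi_S$ has finite generic fibres over $\mathbb C$. Every birational map $g$ of $T_S$ with $\Phi_S\circ g=\Phi_S$ satisfies $g^2=\mathrm{id}$.*

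*Proof.* Consider the variety $\{(x,x')\in\mathbb C^{2n}:\Phi(x)=\Phi(x')\}$. A component containing the graph of $g$ dominates the first factor with finite generic fibres, so it has dimension $n$. It is therefore the closure of that graph.

Write $(x,x')=(m+h,m-h)$. By (3.3) and connectedness of $\mathbb C^*$, each component is invariant under $h\mapsto-h$, which exchanges $x$ and $x'$. So $g=g^{-1}$. ∎

# Chapter 4. Three-factor results

## 4.1 Reduction to cubic maps on a torus

**Lemma 4.1 $(\star)$.** *Every polynomial map $F:\mathbb A^p\to\mathbb A^s$ with integer coefficients is realized by the restriction to a torus of an integer polynomial map of degree at most three. This map can be computed in polynomial time.*

*Proof sketch.* The reduction of [2] splits a monomial into two halves at the cost of two observed variables. Writing each unknown as a difference of two nonzero unknowns then moves the problem to a torus. ∎

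## 4.2 Exact multiplication with a third factor

The natural way to multiply two unknowns is to copy them into a gadget that forms products. But copying can only be done by observing the difference between an unknown and its copy. This difference is known and generally nonzero, and it adds unwanted terms to the product.

We call these differences *offsets*. The construction below makes each offset available as a multiplier, so that the unwanted terms can be subtracted exactly.

**Proposition 4.1.** *Let $F$ be an integer polynomial map of degree at most three, restricted to the torus with coordinates $t_1,\dots,t_p$. One can construct in polynomial time a triple of supports $S$ and an integer linear map $\mathscr L$ such that $\mathscr L\circ\Phi_S$ realizes $F$.*

*Proof.* Let $\mathcal M$ be the set of monomials in $t$ of degree at most three, including 1. Let $\mathcal M'$ be the subset of those of degree at least two. For each $\alpha\in\mathcal M'$, fix a factorization $\alpha=\beta\,t_i$ with $\beta\in\mathcal M$. Below, $\beta$ and $i$ always refer to this factorization.

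**Step 1: the supports.** The first hidden layer contains:

- a node $u_0$, joined to one row $r_\alpha$ for each $\alpha\in\mathcal M$;
- for each $\alpha\in\mathcal M'$, a node $u_\alpha$ joined to two rows of its own.

The second hidden layer has two nodes $v_A$ and $v_B$, each joined to the whole first hidden layer. Every column is joined to exactly one of them, and has *type A* or *type B* accordingly. The columns are listed in Step 4.

Normalize to 1 the weights of the edge $r_1u_0$, the edge $u_0v_B$, and all edges from the first hidden layer to $v_A$. These edges form a forest as in Section 2.1. Name the weights as follows:

- $\tau_\alpha$ on $r_\alpha u_0$, so that $\tau_1=1$;
- $a_\alpha$ and $a'_\alpha$ on the two row edges of $u_\alpha$;
- $y_\alpha$ on $u_\alpha v_B$;
- one weight $z$ for each column.

Put $b_\alpha=y_\alpha a_\alpha$ and $b'_\alpha=y_\alpha a'_\alpha$. A column of the product with weight $z$ equals

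$$z\big((\tau_\alpha)_{\mathcal M},\,(a_\alpha,a'_\alpha)_{\mathcal M'}\big)\ \text{ in type A},\qquad z\big((\tau_\alpha)_{\mathcal M},\,(b_\alpha,b'_\alpha)_{\mathcal M'}\big)\ \text{ in type B}.$$

The third factor provides the identity

$$a_\alpha b'_\alpha=a'_\alpha b_\alpha. \tag{4.1}$$

We identify the unknown $t_i$ of $F$ with the weight $\tau_{t_i}$. A function on $T_S$ is *readable* if it is an integer linear combination of entries of the product.

**Step 2: the offsets.** For $\alpha\in\mathcal M'$, define

$$o^1_\alpha=a_\alpha,\qquad o^2_\alpha=a'_\alpha-\tau_\beta,\qquad o^3_\alpha=b_\alpha-t_i,\qquad o^4_\alpha=\tau_\alpha-b'_\alpha.$$

The first two have type A, and the last two have type B. If a column with weight $z$ has the same type as an offset $o$, then both $z$ and $oz$ are readable. Identity (4.1) becomes

$$o^1_\alpha(\tau_\alpha-o^4_\alpha)=(\tau_\beta+o^2_\alpha)(t_i+o^3_\alpha). \tag{4.2}$$

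**Step 3: expressing $F$.** Let $R$ be the ring of integer polynomials in the offsets. Put $q_\alpha=1$ if $\deg\alpha\le1$, and $q_\alpha=o^1_\alpha q_\beta$ otherwise. Multiplying (4.2) by $q_\beta$ gives

$$q_\alpha\tau_\alpha=q_\alpha o^4_\alpha+(q_\beta\tau_\beta+q_\beta o^2_\alpha)(t_i+o^3_\alpha).$$

By induction on the degree, $q_\alpha\tau_\alpha$ equals $\alpha(t)$ plus a polynomial in $t$ of lower degree with coefficients in $R$. By a second induction, $\alpha(t)$ is an $R$-linear combination of the $\tau$'s. Since the degree is at most three, this combination has bounded size.

We can therefore write each component $F_k(t)$, in polynomial time, as a sum of terms

$$c\,o_1\cdots o_h\,\tau_\alpha, \tag{4.3}$$

where $c\in\mathbb Z$, $h\ge0$, and $o_1,\dots,o_h$ are offsets, possibly repeated.

**Step 4: the columns and measurements.** Create one column of type A with weight $z_0$, and measure $z_0$. For each offset $o$, create one column of its type with weight $z_o$, and measure $z_o$ and $oz_o$.

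For each term (4.3) of each $F_k$, create $h$ new columns with weights $z_1,\dots,z_h$, the $j$-th having the type of $o_j$. The functions

$$\zeta_0=z_0\tau_\alpha,\qquad \zeta_j=o_jz_j,\qquad \eta_j=z_j-\zeta_{j-1}\qquad(1\le j\le h)$$

are readable. Measure all the $\eta_j$. Since $\zeta_j=o_j(\eta_j+\zeta_{j-1})$, we have

$$\zeta_h=z_0\,o_1\cdots o_h\,\tau_\alpha+\sum_{j=1}^h\eta_j\,o_j\cdots o_h.$$

Finally, for each $k$, measure the sum of $c\,\zeta_h$ over the terms of $F_k$. This measurement equals

$$z_0F_k(t)+P_k(o,\eta) \tag{4.4}$$

for an integer polynomial $P_k$. These measurements define $\mathscr L$.

**Step 5: verification.** Let $\pi=t$. Let $\kappa$ consist of $z_0$, the offsets $o$, the weights $z_o$ and all the $\eta_j$.

All weights can be recovered from $(t,\kappa)$. In order of increasing degree of $\alpha$,

$$a_\alpha=o^1_\alpha,\qquad a'_\alpha=\tau_\beta+o^2_\alpha,\qquad y_\alpha=\frac{t_i+o^3_\alpha}{o^1_\alpha},\qquad \tau_\alpha=o^4_\alpha+y_\alpha a'_\alpha.$$

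Then $z_j=\eta_j+\zeta_{j-1}$ along each chain of columns.

Conversely, take any $(t,\kappa)$ for which these formulas give nonzero values to all the weights. The resulting point of $T_S$ has coordinates $(t,\kappa)$. So $(\pi,\kappa)$ is an isomorphism onto a Zariski open set. The map $\pi$ is surjective because the $t_i$ are among the coordinates of the torus $T_S$.

The measurements are polynomials in $(F(t),\kappa)$. In the other direction, division by $z_o$ gives each offset, and then (4.4) gives $F(t)$ after division by $z_0$. These denominators never vanish. ∎

## 4.3 Universality

**Theorem 4.1 (Main theorem).** *Fix $L\ge3$. From any polynomial map $F:\mathbb A^p\to\mathbb A^s$ with integer coefficients, one can construct in polynomial time a tuple $S$ of $L$ supports such that $\Phi_S$ realizes $F$. For $L=2$, such a tuple need not exist.*

*Proof.* For $L=3$, combine Lemma 4.1, Proposition 4.1 and Proposition 3.1 by transitivity. For $L>3$, insert factors with diagonal support between the first two. Their weights can be normalized to 1, so $T_S$ and $\Phi_S$ do not change. The last claim is Theorem 3.2. ∎

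Some rows and columns of these supports have many nonzero entries. Additional depth removes this feature.

**Corollary 4.1 $(\star)$.** *If $F$ has a description of length $N$, then it is realized by $O(\log N)$ supports of size polynomial in $N$, each with at most two nonzero entries in every row and every column.*

*Proof sketch.* Replace the edges at each node by a binary tree. Up to scaling at the new nodes, the only remaining parameters are the original weights. ∎

Butterfly factorizations also have logarithmic depth and two nonzero entries per row and column. Their identifiability [22] thus depends on their particular wiring.

## 4.4 Examples of application

**Corollary 4.2.** *Fix $L\ge3$. Deciding a.e. identifiability over $\mathbb R$ of a tuple of $L$ supports is $\forall\mathbb R$-hard. This remains true under the promise that every complex fibre has at most three points and that one of the following holds:*

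1. *the supports are globally identifiable over $\mathbb R$, and $D\Phi_S$ is injective at every real point;*
2. *the real ambiguous points contain a nonempty open set.*

*Proof.* Deciding whether a system of strict inequalities $g_1(x)>0,\dots,g_k(x)>0$ has a real solution is $\exists\mathbb R$-hard, already for integer polynomials of degree two [16, 19]. Define

$$\phi(x,y)=1-2\sum_{i=1}^k\big(1-g_i(x)y_i^2\big)^2,\qquad F(x,y,t)=\big(x,\ y,\ t^3-\phi(x,y)\,t\big).$$

Every fibre of $F$ has at most three points.

If the system has no solution, then at each $x$ some $g_i(x)\le0$. So $\phi\le-1$ everywhere. The last component of $F$ then has positive derivative in $t$, and $F$ is an injective immersion over $\mathbb R$.

If $x$ is a solution, take $y_i=g_i(x)^{-1/2}$. Then $\phi=1$, and $t^3-t$ has three simple real roots. So every point near $(x,y,0)$ is ambiguous.

Theorem 4.1 and Proposition 2.1 transfer these properties to $\Phi_S$. In the second case, its ambiguous set is semialgebraic and of positive measure, so it contains an open set. ∎

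**Corollary 4.3.** *From a finite simple graph $\Gamma$, one can construct in polynomial time a triple of supports $S$ with the following property. The group $\operatorname{Aut}(\Gamma)$ acts birationally on $T_S$, and over $\mathbb R$ or $\mathbb C$ the fibre of $\Phi_S$ through almost every point is a free orbit.*

*Proof.* Let $\Gamma$ have vertices $1,\dots,p$, and put $Q(t)=\sum_{\{i,j\}\in\Gamma}t_it_j$. Consider

$$F(t)=\Big(\sum_it_i,\ \sum_it_i^2,\ \dots,\ \sum_it_i^p,\ Q(t)\Big).$$

By Newton's identities, the power sums determine $t$ up to permutation. A permutation that is not an automorphism changes the polynomial $Q$, so it changes its value at almost every $t$. Hence the fibre through almost every $t$ is a free orbit of $\operatorname{Aut}(\Gamma)$.

Apply Theorem 4.1, let the group act by $(t,\kappa)\mapsto(gt,\kappa)$, and use Proposition 2.1. ∎

Every finite group is the automorphism group of a graph [7], so every finite group occurs here. With two factors, Proposition 3.2 allows only groups in which every element squares to the identity.

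Counting graph automorphisms is polynomial-time equivalent to graph isomorphism [15]. Computing the generic number of three-factor factorizations is therefore at least as hard as graph isomorphism.

# Chapter 5. Conclusion

## 5.1 Open questions

1. Can a.e. identifiability with two factors be decided in randomized polynomial time? By Theorems 3.1 and 3.2, this is the same as deciding whether a quadratic map with integer coefficients is generically injective over $\mathbb C$.
2. Is every polynomial map realized when both the depth and the number of nonzero entries per row and column are bounded? Theorem 4.1 bounds the first, and Corollary 4.1 the second.

## 5.2 Synthesis

With two factors, the product map is quadratic, and every integer quadratic map is realized. With three or more, the product map is polynomial, and every integer polynomial map is realized. In particular, a factorization problem of any depth is realized by one of depth three.

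Both expectations of Section 1.1 therefore fail for unrestricted supports. The rectangle structure of the lifting operator does not simplify the general bilinear problem. Moreover, Theorem 3.2 and Proposition 3.2 hold for two factors and are false for three.

## 5.3 Possible impact and future direction

A characterization of identifiability for all triples of supports would also be a characterization for all integer polynomial maps. Simple criteria should instead be sought for restricted families. The constructions suggest two features to restrict: overlapping contributions that can transport arbitrary linear measurements, and cycles between hidden layers, which give the multiplicative identity (4.1).

# Appendix A. Proofs

## A.1 Proof of Lemma 3.1

Start with the rows $I\cup\{\rho_0,\rho_1,\rho_2\}$, the columns $J\cup\{\gamma_1,\dots,\gamma_s\}$, and any tree on these columns. Give $\sigma_a=(\rho_0,\gamma_a)$ the label $e_a$.

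A *step* selects an elementary matrix whose support contains exactly one unlabelled position, and gives that position the label required by property 2. The matrix is the next $G_k$, and the position is $p_k$. Any sequence of steps satisfies properties 1 and 2. The available steps are:

- copy a label, within a column, between $\rho_0$ and a row outside $\{\rho_0,\rho_1,\rho_2\}$;
- copy a label, within a row, along an edge of the tree;
- give a position the label zero;
- use the *sum rule* $\ell(\rho_0,\gamma)=\ell(\rho_1,\gamma)+\ell(\rho_2,\gamma)$ when two of the three positions are labelled.

Call a labelled position in row $\rho_0$ a *register*. We use four operations.

**Transfer.** To copy a register $(\rho_0,\gamma)$ to an unlabelled position $(\rho_0,\gamma')$, create a new row $\rho$. Copy the label to $(\rho,\gamma)$, then along the tree to $(\rho,\gamma')$, and then to $(\rho_0,\gamma')$.

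**Addition.** Suppose that registers hold $a$ and $b$. Create three columns forming a path $\gamma',\gamma,\gamma''$, and attach $\gamma$ to the existing tree.

1. Transfer $a$ to $(\rho_0,\gamma')$, and label $(\rho_2,\gamma')$ with zero. The sum rule labels $(\rho_1,\gamma')$ with $a$. Copy this to $(\rho_1,\gamma)$.
2. In the same way, use $\gamma''$ to label $(\rho_2,\gamma)$ with $b$.
3. The sum rule labels $(\rho_0,\gamma)$ with $a+b$.

**Negation.** Create three columns as above, and label $(\rho_1,\gamma)$ with $a$ as before. Label $(\rho_0,\gamma)$ with zero, so that the sum rule labels $(\rho_2,\gamma)$ with $-a$. Copy this to $(\rho_2,\gamma'')$, and label $(\rho_1,\gamma'')$ with zero. The sum rule labels $(\rho_0,\gamma'')$ with $-a$.

**Output.** Suppose that a register holds $w_{ij}$. Create a column $\gamma_{ij}$ adjacent to $j$ in the tree. Transfer $w_{ij}$ to $(\rho_0,\gamma_{ij})$, copy it to $(i,\gamma_{ij})$, and then to $(i,j)$. No other operation labels $(i,j)$.

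By binary expansion, each $w_{ij}$ is obtained from $e_1,\dots,e_s$ with polynomially many additions and negations. Each operation adds a bounded number of rows and columns, and takes a number of steps at most linear in the number of columns. Outputting every $w_{ij}$ gives property 3. ∎

## A.2 Proof of Lemma 4.1

The first part is the reduction of [2]. Suppose that $F_k$ contains a term $c\,ab$ of degree $d\ge4$, where $a$ and $b$ are monomials of degrees $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Introduce two unknowns $y,y'$, append the outputs $y+a$ and $y'+b$, and replace $F_k$ by

$$F_k-c\,(y+a)(y'+b).$$

The new map realizes $F$, with $\kappa=(y+a,\,y'+b)$.

The term $c\,ab$ has disappeared. The only new monomials that can have degree above two are $a$, $b$, $yb$ and $y'a$. Each has degree $d'\le\lceil d/2\rceil+1$, so $d'-3\le(d-3)/2$. Hence $O(d^2)$ such replacements reduce one original term to terms of degree at most three.

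Let $\tilde F$ be the resulting map. The map

$$(t,t')\mapsto\big(\tilde F(t-t'),\,t'\big)$$

has degree at most three. Its restriction to the torus realizes $\tilde F$, with $\pi=t-t'$ and $\kappa=t'$. Indeed, the open set defined by $\kappa_i\ne0$ and $\pi_i+\kappa_i\ne0$ projects onto the whole affine space. ∎

## A.3 Proof of Corollary 4.1

Take the three supports of Theorem 4.1. Choose $h\ge1$, with $h=O(\log N)$, such that $2^h$ bounds the degree of every node.

View one support as a bipartite graph with edge set $\mathcal E$. At each left node, root a tree whose leaves are the incident edges. Take all leaves at depth $h$, with one or two children for every other node. Do the same at each right node, and identify the two leaves corresponding to each edge of $\mathcal E$.

This gives $2h$ supports with at most two nonzero entries per row and column. Each original edge corresponds to exactly one path, and the corresponding entry of the product is the weight of that path.

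Rescale the new nodes so that all edges of the left trees have weight 1, as do all edges of the right trees that do not meet a leaf. This normalization exists and is unique. It leaves one free weight for each edge of $\mathcal E$, equal to the corresponding entry of the product.

Replacing all three supports in this way gives $6h$ supports with the same torus of scaling classes and the same product map. ∎
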